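# The LOMtree with Interpolating Regressors Trains in Entropy Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much time the LOMtree algorithm of Choromanska and Langford actually spends per example. Their boosting theorem concerns an idealized tree, and their evidence about the depth of the online tree is experimental. We analyze the published algorithm for all node regressors that fit their most recent example, with no weak learning assumption. On any sequence of $n$ examples with $k$ labels, it creates at most $k-1$ internal nodes and has height at most $2\lceil\log_2 n\rceil$. The constant 2 is exact. On i.i.d. data with label entropy $H$, its expected training cost is $O(H+1)$ per example, uniformly in $k$ and $n$, although it never moves a class from one subtree to another. Retaining one counter at each split lowers the cost to $H+3$. In the same regime, for equally likely labels and node classifiers of VC dimension $d$, the expected accuracy is $O(\sqrt{d\log k/k})$. This follows from a nearly tight bound for random label trees.

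## 1 Introduction

A binary tree that identifies a label of entropy $H$ has expected depth at least $H$. Choromanska and Langford [1] begin from this bound, set $O(\log k)$ as their goal, and design the Logarithmic Online Multiclass Tree (LOMtree) to reach it. Each node of the LOMtree labels its own training data. It compares the average score of the current class with the average score of all classes, and trains its regressor toward the sign of the difference.

What tree does this rule build? The theory in [1] does not say, because it assumes that a good partition is supplied at every node. It is not clear that the rule gives a shallow tree. A node decides on each class after seeing one example of it. Classes live at leaves, so a frequent class is pushed down whenever a rare class lands on it. A new internal node also starts with empty score statistics, so it cannot tell which of the two classes is the frequent one.

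We answer the question for *interpolating* regressors, which reproduce the target on the example they were just trained on. The worked example in the supplement of [1] uses this model. Normalized gradient descent with unit step satisfies it on any data, as do several other standard learners.

Our main result, Theorem 2, is that on i.i.d. data the LOMtree meets the entropy bound up to a constant factor. This is stronger than the goal of [1]: the depth of a class of probability $p$ stays $O(\log(2/p))$, however many rarer classes follow it. Theorem 1 gives the worst case over all orders of the data up to an additive constant. Section 3 shows that a small change brings the expected cost within an additive constant of $H$.

Is the resulting tree accurate? Section 4 gives a mistake bound when the features are rich enough to separate any two groups of classes. When $k$ is much larger than the dimension, the accuracy tends to zero. In that range the LOMtree can succeed only if its regressors sometimes fail to fit their targets.

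To our knowledge, these are the first depth guarantees for the LOMtree algorithm itself. We make no claim about its depth with non-interpolating regressors.

### 1.1 Prior Work

Later boosting analyses [2, 3] also assume a good split at every node, and do not analyze the online rule. The conditional probability tree [4] inserts labels online and guarantees depth $O(\log k)$ by balancing numbers of leaves. It does not use label frequencies. Theorem 3 borrows its idea of letting the regressor choose within a balance constraint, and replaces $\log k$ by $H$. Other online constructions with balancing terms include [5, 6].

Depth near the entropy is classical when the frequencies are known in advance; see [7] for label trees. Adaptive Huffman coding [8] and splay trees [9] adapt to unknown frequencies by restructuring, which in a label tree changes the problems that the regressors have been trained on. Inserting keys into a search tree in order of first request gives cost $O(H+1)$ without restructuring [10]. There, however, keys occupy internal nodes and are never displaced.

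Daniely, Sabato and Shalev-Shwartz [11] showed that a balanced tree with randomly assigned labels has error at least $1/2-o(1)$ when $k\gg d$. Theorem 4 raises this to $1-O(\sqrt{d\log k/k})$. Its proof follows the first moment argument for increasing subsequences [12].

## 2 Framework and theoretical analysis

We first reduce the algorithm to a process on labels, and then bound its depth. Proofs are in the Supplementary Material. We write $\lg$ for $\log_2$ and measure entropy in bits.

### 2.1 Setting

Examples $(x_t,y_t)$ arrive for $t=1,2,\dots$, with $y_t\in\{1,\dots,k\}$. Algorithm 1 of [1] passes each example down from the root as follows.

- Every node has a regressor $h$, the average $E$ of the scores it has recorded, and the average $e(y)$ for each label. An empty average is $0$.
- A leaf that sees a second distinct label *splits*. It becomes an internal node with two empty children, and the example continues.
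- An internal node sets $c=-1$ if $E>e(y)$, and $c=1$ otherwise. It trains $h$ on $(x,c)$ and then records the score $h(x)$. It sends the example right if this score is positive, and left otherwise.

We take the node budget of the algorithm to be at least $k$. By Lemma 2 it then never blocks a split, so no node is recycled.

**Definition 1 (Interpolating regressor).** A regressor is *interpolating* if $h(x)=c$ immediately after it is trained on $(x,c)$.

One example is the linear update $w\leftarrow w+(c-w\cdot x)x/\|x\|^2$. Another is the passive-aggressive classifier [13] with scores clipped to $[-1,1]$. Unless stated otherwise, all regressors below are interpolating.

**Lemma 1.** *An internal node sends a label that it has routed before to the same side as before. It sends any other label to the child with fewer visits so far, and to the right in case of a tie.*

Thus the tree depends only on the labels, and the nodes visited by one label form a path. The subtree of any node evolves as a fresh run of the algorithm on the examples that visit it.

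Let $N_t(v)$ count the visits to node $v$ by the first $t$ examples. An example *enters* $v$ if it is the first with its label to visit $v$. The first label to visit $v$ is the *founder* of $v$.

**Lemma 2.** *Suppose that example $t$ enters a node $w$ lying $j\ge1$ levels below a node $u$.*

1. *$N_{t-1}(w)$ is at most the corresponding count of the sibling of $w$.*
2. *Either the example also enters $u$, and then $2^jN_{t-1}(w)\le N_{t-1}(u)$, or its label is the founder of one of the $j$ nodes from $u$ to the parent of $w$.*

*Moreover, a subtree visited by $K\ge1$ labels has at most $K$ leaves, and hence height at most $K-1$.*

Let $D_n(y)$ be the largest depth visited by label $y$ up to time $n$, with $D_n(y)=0$ if $y$ has not occurred. The *cost* of example $n$ is $D_n(y_n)$, the number of regressors it trains.

### 2.2 Depth on arbitrary sequences

**Theorem 1.** *After any $n$ examples, the tree has at most $k-1$ internal nodes and height at most*
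$$\min\{k-1,\ 2\lceil\lg n\rceil\}.$$
*For all $k$ and $n$, some sequence attains this height up to an additive absolute constant.*

The height also bounds the test time. In the worst case the time is therefore logarithmic in $n$, but it can be linear in $k$. The factor 2 comes from founders. A displaced founder resumes its descent in the middle of the tree, and so bypasses the balancing decisions above it.

### 2.3 Depth on i.i.d. data

Now let the labels be independent, with probabilities $\pi_y>0$ and entropy $H$. We next state the main result.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $y$ have probability $p$, and let $L\ge C+\lg(1/p)$ be an integer. With probability at least $1-Ce^{-cL}$, for all $n\ge2$,*
$$D_n(y)\le 2\lg\frac1p+\min\Big\{\lg\frac1p,\ 2\lg\lg n\Big\}+C\lg L. \tag{1}$$
*Consequently, the expected cost of example $n$ is at most*
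$$2H+\min\{H,\ 2\lg\lg n\}+O(\log(2+H)).$$
*If the labels are equally likely, the right side of (1) can be replaced by $\lg k+C\lg L$, and the expected cost is at most $\lg k+O(\log\log k)$.*

We sketch the proof. Divide the path of $y$ into segments of slightly more than $\lg(1/p)$ levels.

A new label crosses the first segment only while the visit count at its end is small, and the arrivals of $y$ eventually make that count too large. If the segment is completed early, few labels ever cross it and Lemma 2 applies. If it is completed late, many labels may cross, but they are so rare that their total probability is much smaller than $p$.

In the second case, the siblings along the next segment cannot get far ahead of the path of $y$. A weighted sum of these leads shows that only $O(L+\log n)$ labels cross the second segment. If even this number is large, those labels are so rare that none of them recurs while the third segment is being built. Then only $O(L)$ labels cross the third segment, and Theorem 1 bounds the rest.

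## 3 Retaining the counts

In the worked example of [1], a node keeps statistics from its very first example. This suggests the following *retaining* variant. When a leaf splits, its founder moves to the right child together with its visit count, and the new label goes to the left child. Then $N_t(v)$ counts all past examples of the labels below $v$, and only the first occurrence of a label requires a decision.

We allow some freedom in this decision. Fix $\beta\in[1/2,1)$. At each internal node, a new label may go to any child that holds at most a fraction $\beta$ of the node's count. Later examples of that label follow the stored sides during training. The LOMtree rule satisfies this with $\beta=1/2$. For larger $\beta$, an arbitrary regressor may choose whenever both children qualify, so the tree can depend on the features.

**Theorem 3.** *On i.i.d. data, the expected cost of every example in the retaining variant is at most*
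$$1+\frac{H+2}{\lg(1/\beta)}.$$
*For the LOMtree rule this is $H+3$.*

## 4 Accuracy

We return to the published algorithm. By Lemma 1, the target of a label at a node never changes. Each regressor therefore faces a fixed binary problem, and online mistake bounds apply.

**Corollary 1.** *Suppose that $\|x_t\|_2\le1$ and that some matrix $U$ satisfies $\|Ux_t-\mathbf e_{y_t}\|_1\le1/2$ for all $t$, where $\mathbf e_y$ is a coordinate vector. With clipped passive-aggressive regressors, the LOMtree makes at most*
$$8\|U\|_{\mathrm{op}}^2\,k\lceil\lg n\rceil+2k$$
*online prediction mistakes on any such sequence of length $n$.*

This assumption makes every partition of the classes linearly separable. In low dimension, a tree that ignores the features does poorly.

**Theorem 4.** *Consider any distribution with $k$ equally likely labels, and a class $\mathcal H$ of binary classifiers with VC dimension $d\ge1$. Take a binary tree of height $\Lambda\ge1$ with at most $k$ leaves, and assign distinct labels to its leaves uniformly at random. Even if all node classifiers are then chosen jointly and optimally from $\mathcal H$, the expected accuracy is at most $19\sqrt{d\Lambda/k}$.*

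*Conversely, if $k\ge d\ge2$ and $k$ is a power of two, there is a problem on which the complete tree with affine classifiers in $\mathbb R^{d-1}$ has expected optimal accuracy at least $\sqrt{d/k}/32$.*

**Corollary 2.** *On i.i.d. data with equally likely labels, a LOMtree with interpolating regressors whose signs lie in $\mathcal H$ has expected test accuracy $O(\sqrt{d\log k/k})$, after any number of examples.*

Here a leaf predicts its founder, and an unvisited leaf makes no prediction. By comparison, if the classes are distinct points, a suitably chosen balanced tree of affine classifiers has accuracy 1.

## 5 Conclusion

With interpolating regressors, the LOMtree builds a prefix code whose words are only ever extended. On i.i.d. data its expected length is $O(H+1)$, and at most $H+3$ if counts are retained. The code does not depend on the features, which limits its accuracy when $k$ is large. We do not know whether the published algorithm achieves $H+O(1)$ for every label distribution.

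# Supplementary Material

## 6 Proofs of Lemma 1 and Lemma 2

*Proof of Lemma 1.* Every recorded score equals its target. If a node has sent $N^+$ examples right and $N^-$ left, then $E$ has the sign of $N^+-N^-$. A label not yet routed has $e(y)=0$, so it goes left exactly when $N^+>N^-$. In particular, the first routed example goes right, and $E>-1$ from then on. By induction, a label sent right has $e(y)=1\ge E$ and stays right, while a label sent left has $e(y)=-1<E$ and stays left. ∎

*Proof of Lemma 2.* An example entering $w$ has a label that the parent of $w$ is routing for the first time. Lemma 1 gives part 1.

If the example enters $u$, it enters every node from $u$ to $w$. By part 1, the count at least halves at each level. Otherwise, let $v$ be the deepest of these nodes that it does not enter. Its label has visited $v$ without being routed there. Only the founder of $v$ can do so. This proves part 2.

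For the last statement, map each visited leaf to its founder, and each unvisited leaf to the founder of its parent. The sibling of an unvisited leaf was visited at the moment of the split. So the parent has never routed its own founder, which would otherwise have gone to the unvisited leaf. The deepest node visited by the image of a leaf is therefore the leaf itself in the first case, and its parent in the second. Hence the map is injective. ∎

## 7 Proof of Theorem 1

The bounds in terms of $k$ follow from Lemma 2. Let $w$ have depth $j=\lceil\lg n\rceil$. If example $t\le n$ enters both the root and $w$, then $N_{t-1}(w)\le(n-1)2^{-j}<1$. At most one example does this. Every other label visiting $w$ is the founder of one of its $j$ ancestors. So at most $j+1$ labels visit $w$, and its subtree has height at most $j$.

For the lower bound, fix $q\ge1$. We reach height $2q$ using $2q+1$ labels and at most $8\cdot2^q$ examples. Let $v_0,v_1,\dots$ be the rightmost path, and let $w_l$ be the sibling of $v_l$. Begin with one example, and then make $4q$ *insertions* of one example each.

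- The first $2q$ insertions use fresh labels, and are said to start at $v_0$.
- Insertion $2q+1+i$, for $0\le i<2q$, uses the founder of $v_i$, and is said to start at $v_i$.

Before an insertion starting at $v_i$, go through the visited leaves $w_l$ with $l>i$, from the bottom up. For each, repeat its founder until $N(w_l)=N(v_l)$.

By induction, $N(w_l)\le N(v_l)$ always holds, insertion $2j-1$ splits $v_{j-1}$ and stops at $v_j$, and insertion $2j$ stops at $w_j$. To check the induction, note that $q+\lceil i/2\rceil>i$ splits precede insertion $2q+1+i$. So $v_i$ is internal by then, and its founder has not occurred since it stopped at $v_i$. Each insertion is thus unrouted from its starting node down, and it goes right wherever the left child has been visited.

Exactly one example stops at each $v_l$. When the height is $j$, it follows that $N(v_l)\le2^{j-l+1}-1$. The leaf $w_l$ is last padded no later than just before insertion $2q+l$, when the height is at most $q+l/2$. Hence $N(w_l)\le2^{q+1-l/2}$ at the end, and the length of the sequence is at most
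$$2q+1+\sum_{l\ge1}2^{q+1-l/2}\le8\cdot2^q .$$
Take $q=\lfloor\min\{(k-1)/2,\ \lg n-3\}\rfloor$ and extend the sequence arbitrarily to length $n$. If $q<1$, the claim is trivial. ∎

## 8 Proof of Theorem 2

Throughout, $L$ exceeds a large absolute constant and $1/p\le2^L$. Put
$$\kappa=p/L^2,\qquad \ell=\lceil\lg(L^6/p)\rceil .$$
Then $\ell\le2L$ and $2^{-\ell}\le\kappa/2$.

Identify nodes with their addresses in the infinite binary tree. Call an address *shallow* if its depth is at most $3\ell+1$. There are at most $2^{6L+2}$ shallow addresses. For a fixed address, the times of its creation and its split are stopping times. The root is created at time $0$.

A *repeat at $w$* is an example with label other than $y$ that visits $w$ without entering it. Let $R_w(s,t]$ count the repeats at $w$ in the interval $(s,t]$, and let $X(s,t]$ count the occurrences of $y$.

Let $M_t(w)$ be the total probability of the labels other than $y$ that have visited $w$ by time $t$. Given the past, example $t+1$ is a repeat at $w$ with probability $M_t(w)$. Call $w$ *thin* if $M_\infty(w)\le p/L$.

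### 8.1 Four likely events

**(A)** *For every shallow node, created at time $r$, and every $t\ge r$, we have $X(r,t]>\kappa(t-r)-1$.*

A failure means that for some $i\ge1$, fewer than $i$ of the next $\lceil i/\kappa\rceil$ labels equal $y$. The expected number is at least $iL^2$. By Chernoff's bound, one address fails with probability at most $\sum_{i\ge1}e^{-iL^2/8}$.

**(B)** *For every shallow thin node $w$ and all $s\le t$,*
$$2R_w(s,t]-X(s,t]\le L+\lg(s+1).$$
*If $s$ is the time at which $w$ splits, the bound is $L$.*

Let $R'$ count only those repeats at $w$ that occur while $M(w)\le p/L$, and let $b=2^7$. Started at any stopping time, $b^{2R'-X}$ is a supermartingale, because
$$1+(p/L)(b^2-1)-p(1-1/b)\le1 .$$
Its exponent therefore ever exceeds $z$ with probability at most $2^{-7z}$. Sum over all fixed $s$ and over the split time. Since $R'=R_w$ when $w$ is thin, one address fails with probability at most $3\cdot2^{-7L}$.

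**(C)** *If a shallow node $w$ is created at time $r\ge2^{L^2}$, splits at time $s$, and has $M_\infty(w)\le r^{-1/4}$, then there is no repeat at $w$ in $(s,s+r^{1/8}]$.*

Count only the repeats that occur while $M(w)\le r^{-1/4}$. Given the past at time $s$, their expected number in this interval is at most $r^{-1/8}\le2^{-L^2/8}$.

For $a\in\{1,2\}$, call a label $z$ *$a$-late* if it is absent from at least one of the first $L^2$ consecutive blocks of length $\lceil L/\min(\pi_z,\kappa)^a\rceil$.

**(D)** *The 1-late labels have total probability at most $p/(2L)$, and no label is 2-late.*

A label is 1-late with probability at most $L^2e^{-L}$. By Markov's inequality, the first assertion fails with probability at most $2L^3(2/e)^L$. A label $z$ is 2-late with probability at most $L^2e^{-L/\pi_z}\le L^2\pi_ze^{-L}$, and we sum over $z$.

By a union bound, (A)–(D) hold together with probability at least $1-Ce^{-cL}$. We assume them from now on.

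### 8.2 Three deterministic lemmas

Let $v_0,v_1,\dots$ be the nodes ever visited by $y$, and let $r_j$ be the creation time of $v_j$. Every example of $y$ at a time $t\ge r_j$ visits $v_j$, because it follows this path to a current leaf.

**Lemma 3.** *Suppose that $z\ne y$ is not $a$-late and enters $v_j$ at time $t$, where $j\le3\ell$. Then*
$$t\le2L^3/\min(\pi_z,\kappa)^a .$$
*In particular, if $t>2L^3/\kappa^a$, then $\pi_z^a\le2L^3/t$.*

*Proof.* Every earlier example of $z$ stopped at some $v_i$ with $i<j$, before $y$ had visited $v_i$. By (A), it occurred in $[r_i,r_i+1/\kappa)$. There are at most $6L$ such intervals, and they meet at most $12L<L^2$ of the blocks in the definition of lateness. Since $z$ occurs in all $L^2$ blocks, these blocks cannot all precede time $t$. ∎

Let $\delta_j(t)$ be the count of the sibling of $v_j$ minus the count of $v_j$, at time $t$. For $i<j$ and $t\ge r_j$, we have
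$$\delta_j(t)\le1+\max_{r_j\le s\le t}\big(R_{v_i}(s,t]-X(s,t]\big). \tag{2}$$
To see this, let $s$ be the last time in $[r_j,t]$ with $\delta_j(s)\le1$. It exists because $|\delta_j(r_j)|=1$. Every example in $(s,t]$ finds the sibling strictly ahead, so by Lemma 2 it cannot enter the sibling. Every increase of $\delta_j$ in this interval is thus a repeat at $v_i$, while every occurrence of $y$ decreases $\delta_j$.

**Lemma 4.** *Let $i\le2\ell$ and $r=r_{i+\ell}$. Suppose that $B\ge0$ and $\delta_j(r)\le B$ for all $i<j\le i+\ell$. Then at most $2B+\ell+3$ labels ever visit $v_{i+\ell}$.*

*Proof.* Let $\Delta$ denote an increment over $(r,t]$. For $i<j\le i+\ell$, the node $v_{j-1}$ is internal throughout this interval, so
$$\Delta N(v_{j-1})=2\Delta N(v_j)+\Delta\delta_j .$$
Consequently,
$$t-r\ \ge\ \Delta N(v_i)=2^\ell\Delta N(v_{i+\ell})+\sum_{j=i+1}^{i+\ell}2^{j-i-1}\Delta\delta_j .$$

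Suppose that example $t+1$ enters both $v_i$ and $v_{i+\ell}$. By Lemma 2, each $\delta_j(t)$ in the sum is nonnegative, so $\Delta\delta_j\ge-B$. Using (A) and $2^{-\ell}\le\kappa/2$, we obtain
$$\Delta N(v_{i+\ell})\le2^{-\ell}(t-r)+B<\tfrac12\big(\Delta N(v_{i+\ell})+1\big)+B .$$
Thus $\Delta N(v_{i+\ell})<2B+1$. Each such example increases this count, so there are at most $2B+2$ of them. Any other label visiting $v_{i+\ell}$ is either the label of example $r$ or, by Lemma 2, one of $\ell$ founders. ∎

**Lemma 5.** *Let $i\le3\ell$, and suppose that $v_i$ is thin and is visited by at most $K$ labels in total. If the path reaches $v_f$ with $f>i$, then $y$ occurs at most $2K+L$ times in $[r_{i+1},r_f)$, and*
$$f\le i+1+2\lceil\lg(4K+2L+1)\rceil .$$

*Proof.* Let $i<j<f$. The example that splits $v_j$ enters it, so $\delta_j(r_{j+1}-1)\ge0$. Hence, during $[r_j,r_{j+1})$, the occurrences of $y$ are no more numerous than the other examples visiting $v_i$.

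Let $X$ and $R$ count the occurrences of $y$ and the repeats at $v_i$ in $[r_{i+1},r_f)$. Summing over $j$ gives $X\le K+R$. Example $r_{i+1}$ is not a repeat at $v_i$, so (B) gives $2R\le X+L$. Therefore $X\le2K+L$ and $R\le K+L$.

By time $r_f$, at most $X+K+R+1\le4K+2L+1$ examples have visited $v_{i+1}$. Apply Theorem 1 to its subtree. ∎

### 8.3 The three segments

At each step we may assume that the path reaches the end of the segment, since otherwise the bound in question already holds.

**First segment.** Let $r=r_\ell$. If example $t+1>r$ enters both the root and $v_\ell$, then (A) and Lemma 2 give
$$\kappa(t-r)-1<N_t(v_\ell)\le2^{-\ell}t\le\kappa t/2 .$$
So $t<2r+2/\kappa$, and hence $N_t(v_\ell)\le1+2r2^{-\ell}$. The last bound also holds for $t+1=r$, when the count is zero. Distinct entering examples find distinct counts. Adding the founders of the ancestors, we see that at most
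$$K_1=\ell+2+2r2^{-\ell}$$
labels ever visit $v_\ell$.

If $r\le2^\ell$, then $K_1\le\ell+4$. By Lemma 2 the path has length at most $2\ell+3$, which proves (1).

Assume now that $r>2^\ell$, so that $r>2L^3/\kappa$. Lemma 3 with $a=1$, together with (D), gives
$$M_\infty(v_\ell)\le\frac p{2L}+\frac{2L^3K_1}{r}\le\frac p{2L}+2L^3(\ell+4)2^{-\ell}\le\frac pL .$$
Thus $v_\ell$ and all its descendants are thin.

**Second segment.** Now let $r=r_{2\ell}$. By (2) and (B), Lemma 4 applies with $i=\ell$ and $B=1+L+\lg r$. So at most
$$K_2=2\lg r+5L$$
labels ever visit $v_{2\ell}$. By Lemma 5, the whole path has length at most
$$2\ell+2\lg\lg r+O(\lg L).$$
If $D_n(y)\ge2\ell$, then $r\le n$. This proves the bound in (1) that contains $\lg\lg n$. It also proves the other bound when $r<2^{L^2}$.

**Third segment.** Suppose that $r=r_{2\ell}\ge2^{L^2}$. Then $L$ and $K_2$ are $O(\lg r)$, and $1/\kappa\le L^22^L\le r^{1/100}$. Lemma 3 with $a=2$ gives
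$$M_\infty(v_{2\ell})\le K_2\sqrt{2L^3/r}\le r^{-1/4}.$$
Lemma 5 and (A) give
$$r_{3\ell}-r_{2\ell+1}\le(2K_2+L+2)/\kappa\le r^{1/8}.$$
By (C), there is no repeat at $v_{2\ell}$ in $(r_{2\ell+1},r_{3\ell}]$. By (2), Lemma 4 then applies with $i=2\ell$ and $B=1$, so at most $\ell+5$ labels visit $v_{3\ell}$. Lemma 5 bounds the length of the path by $3\ell+O(\lg L)$. This completes the proof of (1).

### 8.4 Equally likely labels

Let $p=1/k$. By (D), no label is 1-late. If $v_j$ splits and $j\le3\ell$, then some label other than $y$ enters $v_j$. By Lemma 3 this happens by time $2L^3/\kappa$, and by (A) the label $y$ visits $v_j$ at most $\lceil1/\kappa\rceil$ steps later. Hence $r_{j+1}\le2^\ell$.

The first segment argument now shows that at most $\ell+4$ labels visit $v_\ell$. The path therefore has length at most $2\ell+3$, and it is complete by time $2^\ell$.

By Chernoff's bound, with probability at least $1-ke^{-L^6/3}$, every label occurs at most $4L^6$ times up to time $2^\ell$. Applying Theorem 1 to the subtree of $v_\ell$ bounds the length of the path by $\ell+O(\lg L)$.

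### 8.5 Expected cost

Let $a_y$ be the right side of (1) at $L_0=C'\lceil1+\lg(1/\pi_y)\rceil$, where $C'$ is a large integer constant. Applying (1) with $L=2^iL_0$ for $i\ge0$ gives
$$\mathbb E\,(D_n(y)-a_y)_+\le C^2\sum_{i\ge0}e^{-c2^iL_0}\le\pi_y .$$
Therefore
$$\mathbb E\,D_n(y_n)\le\sum_y\Big(\pi_ya_y+\mathbb E\,(D_n(y)-a_y)_+\Big)\le1+\sum_y\pi_ya_y .$$
Jensen's inequality gives the stated bound. For equally likely labels, the same computation applies with the bound of Section 8.4. ∎

## 9 Proof of Theorem 3

Fix a label $y$ of probability $p$, and let $X_s$ count its occurrences up to time $s$. Put
$$Z_t=\max_{1\le s\le t}\frac{s}{\max(1,X_s)},\qquad Z_0=1 .$$
If example $t$ splits a leaf at depth $j$, the count of that leaf is at least 1 and at most $\beta^j(t-1)$. Whether $y$ is the founder or the new label, it follows that $\beta^{-j}\le Z_{t-1}$. These splits are the only events that change the depth of $y$. So its depth after step $n$ is at most $1+\lg Z_{n-1}/\lg(1/\beta)$. This bound is independent of $y_n$, and it remains to show that $\mathbb E\lg Z_\infty\le\lg(1/p)+2$.

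Let $\tau_r$ be the time of the $r$-th occurrence of $y$. The variables $V_r=p\tau_r/r-1$, for $r\ge2$, form a reverse martingale with mean zero and $\mathbb EV_2^2\le1/2$. Let $S=\sup_{r\ge2}V_r$, which is nonnegative by the law of large numbers. Integrating Doob's maximal inequality gives $\mathbb ES^2\le2\mathbb E[SV_2]$. Hence, as in [14],
$$(\mathbb ES)^2\le\mathbb E(S-V_2)^2\le\mathbb EV_2^2\le\tfrac12 .$$
Finally,
$$Z_\infty\le\sup_{r\ge1}\frac{\tau_{r+1}}{r}\le\frac{2(1+S)}p .$$
So $\mathbb EZ_\infty<4/p$, and Jensen's inequality finishes the proof. ∎

## 10 Proof of Corollary 1

We use Theorem 2 of [13]. If all inputs have norm at most 1, and some $w$ satisfies $c\,(w\cdot x)\ge1$ on every training pair $(x,c)$, then the passive-aggressive classifier has cumulative squared hinge loss at most $\|w\|^2$. In particular, it makes at most $\|w\|^2$ mistakes.

Suppose that node $v$ routes $k_v$ labels by time $n$. Let $s\in\{-1,0,1\}^k$ record their sides, and put $w=2U^\top s$. Every example routed by $v$ satisfies $s_{y_t}(w\cdot x_t)\ge1$, and $\|w\|^2\le4\|U\|_{\mathrm{op}}^2k_v$. By Theorem 1,
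$$\sum_vk_v=\sum_yD_n(y)\le2k\lceil\lg n\rceil .$$

An example that enters no node is predicted correctly unless some regressor on its training path makes a mistake. An example that enters some node is either the first occurrence of its label or the first routing of a founder by its own node. There are fewer than $2k$ such examples. ∎

## 11 Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* Draw one point from each class, independently of the leaf labels. For fixed classifiers, $k$ times the accuracy is the expected number of these points that are classified correctly. So it suffices to bound the expected maximum number of correct points for an arbitrary fixed choice of the $k$ points.

Fix a set of $m$ leaves and a set of $m$ of the points, and put $q=d\Lambda$. We claim that classifiers from $\mathcal H$ realize at most $(e^3q)^m$ bijections from these points to these leaves.

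Let $m_v$ be the number of chosen leaves below $v$, and call $v$ *large* if $m_v>q$. We count bijections from the top down. A maximal subtree with $a\le q$ chosen leaves contributes at most $a^a$ choices.

At a large node, let $a_v$ be the smaller of the two children's numbers of chosen leaves, and let $b_v=\min(a_v,d)$. By the binomial bound and Sauer's lemma, the number of ways to divide the points is at most
$$\Big(\frac{em_v}{b_v}\Big)^{b_v}\le\Big(\frac{m_v}q\Big)^d\Big(\frac{eq}{b_v}\Big)^{b_v}\le e^{m_v/\Lambda}\Big(\frac{eq}{b_v}\Big)^{b_v},$$
where a power with exponent $b_v=0$ is read as 1. We collect the factors in three groups.

- The factors $e^{m_v/\Lambda}$ have product at most $e^m$, because $\sum_vm_v\le m\Lambda$ over the internal nodes.
- At most $m/q$ nodes have $a_v>q$. Each contributes $(e\Lambda)^d\le e^q$, for a product of at most $e^m$.
- If $a_v\le q$, then $(eq/b_v)^{b_v}\le(eq/a_v)^{a_v}$. Together with the $a_v^{a_v}$ choices in the smaller child, this gives $(eq)^{a_v}$. These factors and those of the remaining maximal small subtrees have product at most $(eq)^m$.

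This proves the claim.

Given the set of labels on $m$ fixed leaves, all $m!$ arrangements are equally likely. The probability that some $m$ points can all be classified correctly is therefore at most
$$\binom km\frac{(e^3q)^m}{m!}\le\Big(\frac{e^5qk}{m^2}\Big)^m .$$
For $m\ge18\sqrt{qk}$ this is at most $2^{-m}$. The expected maximum is thus at most $18\sqrt{qk}+1\le19\sqrt{qk}$. Dividing by $k$ gives the upper bound.

For the converse, let the classes be points in general position in $\mathbb R^{d-1}$. Choose a power of two $B$ with $d\le k/B^2<4d$. Divide the points into $B$ parallel slabs of equal size, and use the top $\lg B$ levels to send slab $i$ to subtree $i$.

The number of points of slab $i$ whose leaves lie in subtree $i$ is hypergeometric. Its mean is at least $d$, and its variance is at most its mean. By the Paley–Zygmund inequality, it is at least $d/2$ with probability at least $1/8$. Affine classifiers shatter any $d$ of the points, so the subtree can route up to $d$ of them correctly. The expected accuracy is at least $Bd/(16k)\ge\sqrt{d/k}/32$. ∎

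*Proof of Corollary 2.* Condition on which pairs of training labels are equal. By Lemma 1, this fixes the shape of the tree. By symmetry, the founders of the visited leaves are distinct, uniformly random labels. The tree has at most $k$ leaves, so we can give the unvisited leaves further distinct random labels, which can only increase the accuracy. A tree of height 0 has accuracy $1/k$, and otherwise Theorem 4 applies. By Theorem 2 and a union bound over the labels, the expected height is $O(\log k)$. Jensen's inequality finishes the proof. ∎
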